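# Sharp Token Dependence of Uniform Scaling Limits in Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibson and Reisinger showed that a transformer with $L$ layers and $H$ heads approaches its mean ODE uniformly over inputs. Their constants are free of the number of tokens $N$ and, in a suitable normalisation, of the embedding dimension $d$. We prove that these two properties cannot hold together at the standard initialisation and attention scaling, and we find what replaces them. For heads of dimension proportional to $d$ and $N\le e^{c\sqrt d}$, the worst-case error of the hidden states at initialisation has the exact order
$$\frac1{\sqrt{LH}}+\min\Big\{1,\ \sqrt{\frac N{LH}},\ \frac{N\sqrt d}{LH\log N}\Big\}.$$
Backpropagation needs a larger network. For $N\ge d\to\infty$, the forward–backward system converges uniformly if and only if $LH\gg Nd/\log N$. We also give lower bounds for the hidden states for every head dimension and after AdamW training.

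## 1 Introduction

An infinite-depth limit is most useful when the finite network follows it on every input. Gibson and Reisinger [10, Theorem 7] obtained such a guarantee for AdamW-trained transformers. They bound the worst-case error of the hidden states and backpropagated variables by $C(L^{-1}+L^{-1/3}H^{-1/2})$. The constant does not depend on $N$, although the inputs range over a set of dimension $Nd$. For a blockwise optimiser it does not depend on $d$ either, provided that the inverse temperature is fixed and the weights have bounded Frobenius norm.

We ask how far this extends towards the scaling used in practice. Theorems 3 and 4 answer the question with matching lower and upper bounds. For all context lengths between $d$ and $e^{c\sqrt d}$, the total number of heads needed for uniform convergence is the dimension of the input space divided by $\log N$.

### 1.1 Setup

We use the unmasked attention-only model of [10]. Put $n=LH$ and number the heads $j=1,\dots,n$ in order of depth, so that head $j$ lies in layer $r_j=\lfloor (j-1)/H\rfloor$. Its weights are $Q_j,K_j,V_j,O_j\in\mathbb R^{k\times d}$, with $k\le d$. Write $A_j=K_j^TQ_j$ and $U_j=O_j^TV_j$. An input $\mathbf y=(y^1,\dots,y^N)$ consists of $N$ points of the unit ball of $\mathbb R^d$. The hidden states are $x_0^i=y^i$ and
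$$x^i_{r+1}=x^i_r+\frac1n\sum_{j:\,r_j=r}U_j\gamma^i_j,\qquad \gamma_j^i=\sum_{l=1}^Np^i_j(l)\,x_r^l,\qquad p_j^i(l)\propto e^{\beta\langle A_jx_r^i,x_r^l\rangle}.\tag{1}$$
Set
$$\rho=\sqrt{k/d},\qquad \bar\beta=\beta\rho .$$
When the weights have entries of variance about $1/d$, a single head has output of size $\rho$, and a typical query can produce logits of size $\bar\beta$.

In practice tokens have norm $\sqrt d$ and logits are divided by $\sqrt k$. Rescaling the tokens to the unit ball gives $\beta=d/\sqrt k$, that is, $\bar\beta=\sqrt d$. We call this the *standard scaling*. In the same units, Remark 8 of [10] takes $\beta=O(1)$.

### 1.2 Related Work

Rates for the joint depth and width limit of transformers appear in [9]. Chizat [8] identified the product of depth and width as the effective sample size, and [4] added the limit in the embedding dimension. The bounds of [4, 8] concern finitely many inputs fixed in advance. The uniform bound of [10] is the closest result to ours. We know of no earlier lower bound on how this uniform error depends on $N$.

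The mechanisms behind our constructions have precedents. Bombari and Mondelli [3] show that one altered token can capture a random attention layer, and Hsu and Lai [14] approximate functions by prompting random attention. A logit gap of order $\log N$ marks the onset of selective attention [6]. Nearly orthogonal keys give exponential lower bounds for cache compression [5], and attention sinks are known to accumulate gradient [7]. The different problem of sampling tokens for a fixed head is studied in [1].

For the upper bounds, we borrow the control of selection bias by mutual information from [15], a weighted Pinsker inequality from [2], and the representation of softmax as a randomly perturbed maximum (see [13]).

### 1.3 Our Contributions

- Theorem 3 gives the uniform error of the hidden states up to constant factors, jointly in $L,H,N,d$ and $\beta$. Its lower bound holds for every $k$.
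- Theorem 4 locates the threshold for the full forward–backward system. When $N\ll LH\lesssim Nd/\log N$, the hidden states converge uniformly and the backpropagated variables do not.
- Theorem 5 extends the lower bound for the hidden states to networks trained with AdamW or Blockwise AdamW.
- Corollary 6 shows that a token-independent constant must be exponential in $\bar\beta$, hence in $\sqrt d$ at the standard scaling.

Notation is collected in Appendix A.

## 2 Random Attention Heads and their Information

Fix $R\ge1$. Throughout, the constants $c,C>0$ depend only on $R$.

**Assumption 1 (Initialisation).** The $4n$ weight matrices are independent copies of a matrix $W$ such that $\|W\|\le R$ almost surely and, for every $M\in\mathbb R^{k\times d}$,
$$\mathbb E e^{\langle M,W\rangle}\le e^{R^2\|M\|_F^2/(2d)},\qquad \mathbb E\langle M,W\rangle^2\ge\frac{\|M\|_F^2}{R^2d}.$$

Orthogonal initialisation satisfies this with an absolute constant $R$. So does Xavier uniform initialisation conditioned on $\|W\|\le R$, an event of probability at least $1-e^{-d}$.

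A *score sequence* is a vector $h=(\langle v,A_jv'\rangle)_{j\le n}$ or $h=(\langle v,U_jv'\rangle)_{j\le n}$, with $v,v'$ in the unit ball. These vectors may depend on the weights.

**Lemma 1.** *There is an event $\mathcal G$ of probability at least $1-e^{-d}n^{-3}$ on which every score sequence satisfies*
$$\sum_{j\in S}h_j^2\le C\Big(1+\frac sd\log\frac{en}s\Big)\quad\text{whenever }|S|=s\ge1.\tag{2}$$
*On $\mathcal G$ we can split $h=h'+h''$, where $\|h'\|\le C$ and the $s$-th largest entry of $|h''|$ is at most $C\sqrt{\log(en/s)/d}$.*

For probability vectors $p_1,\dots,p_n$ on $N\ge2$ tokens, define their *information* by
$$I(p)=\frac1n\sum_{j,l}p_j(l)\log\big(Np_j(l)\big)\in[0,\log N].$$
It limits how strongly the heads can favour tokens with large scores.

**Lemma 2.** *On $\mathcal G$, let $(h_{jl})_{j\le n}$ be a score sequence for each $l\le N$, and let $I=I(p)$. Then*
$$\frac1n\sum_{j,l}\Big|p_j(l)-\frac1N\Big||h'_{jl}|\le C\sqrt{\frac{NI}{n\log N}},\qquad \frac1n\sum_{j,l}\Big|p_j(l)-\frac1N\Big||h''_{jl}|\le C\sqrt{\frac Id},$$
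$$\frac1n\sum_{j,l}p_j(l)(h''_{jl})^2\le\frac{C(1+I)}d .$$

## 3 Sharp Uniform Scaling Limits

### 3.1 The Adjoint Variable

To study backpropagation we take the loss $N^{-1}\sum_i\langle u,x_L^i\rangle$ for a fixed unit vector $u$. On the bounded region visited by the tokens, it differs by a constant from a loss admissible in [10]. The adjoint variable $a_r^l$ is $N$ times the gradient of the loss in $x_r^l$. Thus $a_L^l=u$, and the chain rule gives
$$a_r^l=a_{r+1}^l+\frac1n\sum_{j:\,r_j=r}\sum_{i=1}^N\Big[p_j^i(l)U_j^Ta_{r+1}^i+\beta p_j^i(l)b_j^i(l)A_jx_r^i+\beta p_j^l(i)b_j^l(i)A_j^Tx_r^i\Big],\tag{3}$$
where $b_j^i(l)=\langle a^i_{r+1},U_j(x_r^l-\gamma_j^i)\rangle$. We call the summands the value, key and query terms.

### 3.2 The Continuous Time Model

The limit $(X_t^i)_{t\in[0,1]}$ of [10] solves the ODE obtained by replacing the average over the heads of a layer with an integral against the law of the weights. We measure the error by
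$$\mathcal E^X=\sup_{\mathbf y}\max_{r,i}\|x_r^i-X^i_{r/L}\|.$$
At initialisation $U_j$ is centred and independent of $A_j$. Hence $X_t^i=y^i$, the limiting adjoint equals $u$, and the adjoint error is
$$\mathcal E^a=\sup_{\mathbf y}\max_{r,i}\|a_r^i-u\|.$$
For a fixed input, $x_r^i-y^i$ is a martingale of $L^2$ norm $O(\rho/\sqrt n)$, whatever $N$ and $\beta$ are. Any excess in $\mathcal E^X$ is therefore the cost of uniformity.

### 3.3 Parameter Updates

Consider $\tau$ steps of AdamW with weight decay $\lambda$, step sizes $\eta_s<1/\lambda$ and momentum parameters $\beta_1\le\beta_2$. Put $B=\sqrt{(1-\beta_1)/(1-\beta_2)}$ for the Blockwise AdamW of [10], and multiply this by $\sqrt{kd}$ for ordinary AdamW. By [10, Appendix K.2], the normalised update of each matrix has Frobenius norm at most $B$. In both the finite and the limiting model, an initial matrix $W$ therefore becomes
$$\alpha W+W',\qquad\alpha=\prod_{s\le\tau}(1-\eta_s\lambda),\qquad \|W'\|_F\le B\sum_{s\le\tau}\eta_s.\tag{4}$$
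We condition on the training data. In the limiting model, $W'$ is then a deterministic function of the depth and of the head's initial weights.

### 3.4 Main Results

Assumption 1 is in force from now on. Define
$$\Phi=\min\Big\{1,\ \sqrt{\frac Nn},\ \frac{\bar\beta N}{n\log N}\Big\},\qquad \Theta=\frac{Nd}{n\log N}.$$

**Theorem 3 (Hidden states).** *Let $\bar\beta\le R\sqrt d$ and $2\le N\le e^{c\bar\beta}$. At initialisation, for all $L,H,k$,*
$$\|\mathcal E^X\|_{L^2}\ge c\rho\,(n^{-1/2}+\Phi).$$
*If either $k\ge d/R$ or $d/k\le n\le N\bar\beta^2/\log^2N$, then also*
$$\|\mathcal E^X\|_{L^2}\le C\rho\,(n^{-1/2}+\Phi).$$

At the standard scaling with $k\asymp d$, this gives four regimes.

| Total number of heads $n=LH$ | Order of the uniform error |
|---|---|
| $n\le N$ | $1$ |
| $N\le n\le Nd/\log^2N$ | $\sqrt{N/n}$ |
| $Nd/\log^2N\le n\le N^2d/\log^2N$ | $N\sqrt d/(n\log N)$ |
| $n\ge N^2d/\log^2N$ | $n^{-1/2}$ |

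**Theorem 4 (Forward–backward system).** *Let $k\ge d/R$, $\sqrt d/R\le\beta\le R\sqrt d$ and $2\le d\le N\le e^{c\sqrt d}$. At initialisation,*
$$\|\mathcal E^X+\mathcal E^a\|_{L^2}\ge c\min\{1,\Theta\}.$$
*If $\Theta\le c$, then*
$$\|\mathcal E^X+\mathcal E^a\|_{L^2}\le C(\Theta+d^{-1/2}).$$
*In particular, as $d\to\infty$, the error vanishes if and only if $LH\log N/(Nd)\to\infty$.*

**Theorem 5 (After training).** *Let $\bar\beta\le R\sqrt d$ and $2\le N\le e^{c\bar\beta}$. Train both models with any loss and data admissible in [10], and suppose that $\alpha\ge1/R$ and $B\sum_s\eta_s\le R$ in (4). Then the trained models satisfy*
$$\mathbb E\,\mathcal E^X\ge c\rho\,\Phi-C\sqrt{\log N/d}.$$

This covers a bounded number of Blockwise AdamW steps of size $O(1)$, or of AdamW steps of size $O(1/\sqrt{kd})$. When $N\ge LH$ and $k\ge C\log N$, the error after training is still at least a constant times the output of one unaveraged head.

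**Corollary 6.** *Let $C\le\bar\beta\le R\sqrt d$. If $\mathbb E(\mathcal E^X)^2\le C_*(L^{-2}+L^{-2/3}H^{-1})$ at initialisation for all $N,L,H$, then $C_*\ge c\rho^2e^{c\bar\beta}$.*

This follows from Theorem 3 with $H=1$ and $L=N=\lfloor e^{c\bar\beta}\rfloor$. The same argument applies to any polynomial rate. It does not contradict [10], whose constant may depend on $\beta$ and on the size of the weights.

### 3.5 Sketch Proof

For the forward lower bound, we assign a group of $m$ heads to each token. The token is the normalised sum of the key and value directions of its group, so it has correlation $m^{-1/2}$ with each of them. It captures those heads when $\bar\beta/\sqrt m\gtrsim\log N$, and they all push a query token the same way. The total displacement is $\rho N\sqrt m/n$. Taking the largest admissible $m$ gives $\rho\Phi$. The other tokens move as well, but a movement large enough to spoil the construction is itself an error of the required size.

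For the backward lower bound, $m\asymp d/\log^2N$ heads split their attention between one common token and one private token each. The softmax is then unsaturated, and $N/2$ identical queries send a gradient of size $N\beta\sqrt m/n\asymp\Theta$ to the common token. Brouwer's theorem lets us prescribe this configuration exactly near the output.

For the upper bounds, we apply Lemma 2 twice. Applied to the logits, it bounds the information. Applied to the values, it then bounds the displacement. This suffices when $\Theta\gtrsim1$. For smaller $\Theta$ we write softmax as an average of biased maxima. Most heads then select one of the few tokens with the best biases, and only those tokens need a covering argument.

## 4 Conclusion and Future Work

At the standard scaling with $k\asymp d$ and $d\le N\le e^{c\sqrt d}$, uniform convergence requires $LH\gg N$ for the forward pass and $LH\gg Nd/\log N$ for backpropagation. Both conditions are sufficient at initialisation. Our upper bounds do not cover trained networks. We also leave open the exact rate for narrow heads outside the range in Theorem 3, and whether $d^{-1/2}$ in Theorem 4 can be replaced by $(LH)^{-1/2}$.

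## Appendix A. Background Material

We write $\|\cdot\|$ for the Euclidean or operator norm. A random vector $\xi$ is $\sigma$-subgaussian if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. For matrices we use the Frobenius inner product. We need the following standard facts; see [16] for the first three.

- The maximum of $J$ scalar $\sigma$-subgaussian variables has $L^2$ norm at most $C\sigma\sqrt{\log 2J}$.
- The unit ball of a $D$-dimensional normed space has a $1/6$-net of size at most $13^D$. The norm of a bilinear or trilinear form is at most twice its largest absolute value on such nets.
- (Dudley.) Suppose a process vanishes at one point and has $\sigma\|T-T'\|$-subgaussian increments. Then its supremum has $L^2$ norm at most $C\sigma\int_0^{\rm diam}\sqrt{\log \mathcal N(t)}\,dt$, where $\mathcal N$ is the covering number.
- A class of sets described by a Boolean formula in $s$ polynomial inequalities of bounded degree, with $D$ real parameters, has VC dimension $O(D\log 2s)$ [11].
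- A class of subsets of $\{1,\dots,n\}$ of VC dimension at most $V$, with $V\ge1$, is covered by $(C/t)^{V}$ Hamming balls of radius $tn$ for $0<t\le1$ [12].

Conditioning on one factor shows that $A_j$ and $U_j$ are $R^2/\sqrt d$-subgaussian. Their norms are at most $R^2$. For a unit vector $v$, Assumption 1 gives
$$\mathbb E\exp\Big(\frac{d\|Wv\|^2}{4R^2}\Big)\le2^{k/2},\qquad \mathbb E\|A_jv\|^2\ge R^{-4}\rho^2.\tag{5}$$
The first bound follows by integrating the subgaussian inequality against a Gaussian vector. The second also holds for $U_j$ and $U_j^T$.

For a given input, put $\Delta_r=\max_{r'\le r}\max_i\|x^i_{r'}-y^i\|$ and $\Delta=\Delta_L$. By (1), all hidden states have norm at most $e^{R^2}$. Hence $\Delta\le C$, and each logit of head $j$ is within $C\beta\Delta_{r_j}$ of $\beta\langle A_jy^i,y^l\rangle$.

## Appendix B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The supremum of the square root of the left side of (2) is the norm of the trilinear form $(g,v,v')\mapsto\sum_{j\in S}g_j\langle v,A_jv'\rangle$, or of its analogue for $U_j$. On unit balls its values are $C/\sqrt d$-subgaussian. There are at most $(en/s)^s13^{s+2d}$ choices of $S$ and net points. Since $s\log(en/s)\ge\max\{s,\log en\}$, a union bound shows that (2) fails for a given $s$ with probability at most $e^{-d}n^{-4}$. Sum over $s$.

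Let $h'$ keep the $s_0$ largest entries of $h$ in absolute value, where $s_0\in\{0,\dots,n\}$ is maximal subject to $s_0\log(en/s_0)\le d$. Then (2) gives $\|h'\|\le C$. For $s>s_0$, it bounds the square of the $s$-th largest entry by $C(1/s+\log(en/s)/d)\le 2C\log(en/s)/d$. ∎

**Proof of Lemma 2.** Let $\psi(t)=t\log t-t+1$. The function
$$\frac{\psi(t)}{(t-1)^2}=\int_0^1\frac{1-s}{1+s(t-1)}\,ds$$
is decreasing, so it is at least $c\log N/N$ on $[0,N]$. Since $I=(nN)^{-1}\sum_{j,l}\psi(Np_j(l))$, we get
$$\sum_{j,l}(p_j(l)-1/N)^2\le CnI/\log N.$$
Cauchy–Schwarz and $\sum_{j,l}(h'_{jl})^2\le CN$ give the first inequality.

By Lemma 1, the uniform average of $\exp(cd(h''_{jl})^2)$ over $(j,l)$ is at most $n^{-1}\sum_s(en/s)^{1/2}\le4$. The variational formula for relative entropy gives the third inequality.

For the second, factor $|p-1/N|=|\sqrt p-N^{-1/2}|(\sqrt p+N^{-1/2})$ and apply Cauchy–Schwarz. The first factor contributes a squared Hellinger distance, which is at most $\min\{I,2\}$. The other contributes at most $C(1+I)/d$ by the third inequality. ∎

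## Appendix C. Lower Bounds for the Hidden States

### C.1 The lower bound in Theorem 3

If every token equals a unit vector $x$, their common state $x_r$ is a martingale, so $\mathbb E\|x_r\|^2\ge1$. By (5),
$$\mathbb E\|x_L-x\|^2=n^{-2}\sum_j\mathbb E\|U_jx_{r_j}\|^2\ge c\rho^2/n.$$
It remains to find an input with $\mathbb E\Delta\ge c\rho\Phi$.

*Step One: the input.* For a small constant $c_1$, put
$$N'=\min\{N-1,n\},\qquad m=\min\Big\{\Big\lfloor\frac n{N'}\Big\rfloor,\Big\lfloor\frac{c_1\bar\beta^2}{\log^2N}\Big\rfloor\Big\},\qquad \varphi=\frac{N'\sqrt m}n.$$
The hypothesis on $N$ ensures $m\ge1$, and $c\Phi\le\varphi\le m^{-1/2}$. With $\epsilon=\sqrt{\log N/d}$, we have $\epsilon\sqrt m\le C\sqrt{c_1}$.

Fix disjoint sets $G_1,\dots,G_{N'}$ of $m$ heads each, and unit vectors $x,u$. Define
$$z_j=\frac{A_jx}\rho,\qquad w_j=\frac{U_j^Tu}\rho,\qquad \tilde y^l=\frac1{\sqrt m}\sum_{j\in G_l}(z_j+w_j),\qquad \mu_l=\frac1{\max\{1,\|\tilde y^l\|\}}.$$
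Take $y^l=\mu_l\tilde y^l$ for $l\le N'$, and $y^l=x$ otherwise. In particular $y^N=x$.

The vectors $z_j,w_j$ are independent and centred. Put $o_j=(\|Q_jx\|+\|O_ju\|)/\rho$. By (5), $\|o_j\|_{L^p}\le C$ for $p\le4k$. Given $Q_j$ and $O_j$, the vectors $z_j,w_j$ are $Ro_j/\sqrt d$-subgaussian and have norm at most $Ro_j$.

Let $\xi_j$ be the largest absolute value, over $l$, of
$$\langle z_j,y^l\rangle-\mathbf 1_{j\in G_l}\frac{\mu_l\|z_j\|^2}{\sqrt m}\qquad\text{and}\qquad \langle w_j,y^l\rangle-\mathbf 1_{j\in G_l}\frac{\mu_l\|w_j\|^2}{\sqrt m}.$$
Then $\mathbb E\xi_j\le C\epsilon$. Indeed, if $j\notin G_l$, the token $y^l$ is independent of head $j$, and the maximal inequality applies. If $j\in G_l$, the first expression is $\mu_l\langle z_j,\tilde y^l-z_j/\sqrt m\rangle$. The two vectors here are independent, so its second moment is at most $C/d$. The second expression is treated in the same way.

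Call $j\in G_l$ *good* if
$$\mu_l\min\{\|z_j\|^2,\|w_j\|^2\}\ge c_0\qquad\text{and}\qquad\xi_j\le \frac{c_0}{8\sqrt m}.$$
By (5), the Paley–Zygmund inequality and $\mathbb E\|\tilde y^l\|^2\le C$, we can choose $c_0,p_0>0$ so that the first condition has probability at least $3p_0$. For small $c_1$, Markov's inequality then shows that $j$ is good with probability at least $2p_0$.

*Step Two: the dynamics.* Let $\delta=c_2\varphi$ with $c_2$ small, and let $\mathcal A_r=\{\Delta_r\le\delta\rho\}$. If $\mathbb P(\mathcal A_L^c)\ge p_0$, we are done. Suppose otherwise.

On $\mathcal A_{r_j}$, the logits of query $N$ in head $j$ are $\bar\beta(\langle z_j,y^l\rangle+O(\delta))$. If $j\in G_l$ is good, token $l$ leads every other token by at least $\bar\beta c_0/(2\sqrt m)\ge\log N$, so $p_j^N(l)\ge1/2$. Moreover $\langle u,U_jx_{r_j}^l\rangle=\rho(\langle w_j,y^l\rangle+O(\delta))$ for every $l$. Thus, on $\mathcal A_{r_j}$, every head satisfies
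$$\langle u,U_j\gamma_j^N\rangle\ge\rho\Big(\frac{c_0}{2\sqrt m}\mathbf 1_{j\text{ good}}-\xi_j-C\delta\Big).\tag{6}$$

Consider
$$T=\frac1n\sum_j\mathbf 1_{\mathcal A_{r_j}}\langle u,U_j\gamma_j^N\rangle.$$
This is the displacement of token $N$ along $u$, stopped when $\mathcal A_r$ first fails, so $T\le\Delta$. For small $c_1,c_2$, (6) shows that each of the $N'm$ grouped heads contributes at least $c\rho/(n\sqrt m)$ to $\mathbb ET$. For any other head, $U_j$ is centred and independent of $\mathcal A_{r_j}$ and $\gamma_j^N$, so its contribution is zero. Therefore $\mathbb E\Delta\ge c\rho\varphi$. ∎

### C.2 Proof of Theorem 5

Absorb $\alpha$ into the initial weights, which preserves Assumption 1 with $R^2$ in place of $R$. By (4), the trained products are $A_j+A_j'$ and $U_j+U'_j$, with $\|A_j'\|_F,\|U_j'\|_F\le C$. Now put $\epsilon=\sqrt{\log N/k}$. We may assume that $\epsilon/\varphi$ is below a small constant, since otherwise the claim is trivial for large $C$. In particular $\log N\le k$.

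Build the input of C.1 from the initial weights, taking $x,u$ uniform on the sphere and independent of everything else. Add $(\|A_j'x\|+\|U_j'^Tu\|)/\rho$ to $\xi_j$. This term has expectation at most $C/\sqrt k$, so still $\mathbb E\xi_j\le C\epsilon$. The bound on the probability of being good and inequality (6) now hold for the trained network.

If $\mathbb P(\mathcal A_L^c)<p_0$, applying (6) to all heads gives $\mathbb ET\ge\rho(c\varphi-C\epsilon-C\delta)$. In either case, for small $c_2$, we obtain $\mathbb E\Delta\ge c\rho\varphi$.

We show next that the limit moves this input very little. Let $\pi$ be the law of the initial weights of a head. Each limiting head applies $U+U_t'$ to a convex combination of the $X^l_t$, so
$$\|\dot X^i_t\|\le\sup_{\|v\|=1}\int\max_l\langle v,Uy^l\rangle\,d\pi+\int\max_l\|U_t'y^l\|\,d\pi+C\max_l\|X_t^l-y^l\|.$$
For every input, the first term is at most $C\sqrt{\log N/d}$.

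For the second, let $p=\max\{2,\log N\}\le4k$. Conditional subgaussianity and $\|o_j\|_{L^p}\le C$ give $\|\langle v,\tilde y^l\rangle\|_{L^p}\le C\sqrt{p/d}$ for every fixed unit vector $v$. The same bound holds for $x$. By Minkowski's inequality, any fixed matrix $M$ satisfies
$$\mathbb E\max_l\|My^l\|\le CN^{1/p}\sqrt{p/d}\,\|M\|_F.$$
Apply this under the integral. Grönwall's lemma yields $\mathbb E\sup_{t}\max_i\|X_t^i-y^i\|\le C\sqrt{\log N/d}$, and the triangle inequality completes the proof. ∎

## Appendix D. Upper Bounds for the Hidden States

Define
$$D_r=\max_{r'\le r}\max_i\Big\|\frac1n\sum_{j:\,r_j<r'}U_j\sum_lp_j^i(l)y^l\Big\|.$$
By (1), $\Delta_r\le D_r+R^2L^{-1}\sum_{r'<r}\Delta_{r'}$, so $\Delta_r\le CD_r$.

### D.1 Arbitrary head dimension

Suppose $d/k\le n\le N\bar\beta^2/\log^2N$, and let $\Sigma=\|\sum_jO_j^TO_j\|$. A net and (5) give $\mathbb E\Sigma\le C(1+nk/d)\le Cn\rho^2$. By convexity,
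$$D_L\le\max_{m\le n}\ \max_{\sigma\in\{1,\dots,N\}^m}\ \sup_{\|v\|\le1,\ \mathbf y}\ \frac1n\sum_{j\le m}\langle O_jv,V_jy^{\sigma(j)}\rangle.$$
The right side is at most $R\sqrt{\Sigma/n}$.

Each sum is also bilinear in $(v,\mathbf y)$. Given the $O_j$, nets reduce the supremum to at most $nN^n13^{(N+1)d}$ variables, each $R\sqrt{\Sigma/(n^2d)}$-subgaussian. Together these two bounds give
$$\|\mathcal E^X\|_{L^2}\le C\rho\min\big\{1,\sqrt{N/n}+\sqrt{\log N/d}\big\}.$$
In the present range, $\Phi=\min\{1,\sqrt{N/n}\}$ and $\log N/d\le CN/n$. This proves the claim.

### D.2 Heads with $k\ge d/R$

Here $\rho\asymp1$ and $\beta\asymp\bar\beta\le R\sqrt d$. The complement of $\mathcal G$ contributes at most $C/n$ to $\mathbb E(\mathcal E^X)^2$, so we work on $\mathcal G$.

*Step One: bounding the information.* Let $Z_0=\max_{m\le n}\|n^{-1}\sum_{j\le m}U_j\|$. Nets and Doob's inequality give $\|Z_0\|_{L^2}\le C/\sqrt n$. Put $\kappa^2=(1+\Theta)/d$ and $I=\max_iI(p^i)$. Applying Lemma 2 to the values gives
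$$\Delta\le C(Z_0+\kappa\sqrt I).$$

If $p(l)\propto e^{\ell_l}$, Jensen's inequality gives $\sum_lp(l)\log(Np(l))\le\sum_l(p(l)-1/N)\ell_l$. Applying Lemma 2 to the logits therefore gives
$$I\le C\beta\kappa\sqrt I+C\beta\Delta.\tag{7}$$
Hence $\sqrt I\le C(\beta\kappa+\sqrt{\beta\Delta})$. Using Young's inequality, and also $I\le\log N$, we conclude that
$$\Delta\le C\big(Z_0+\min\{1,\ \kappa\sqrt{\log N},\ \beta\kappa^2\}\big).\tag{8}$$
If $\Theta$ is at least a fixed constant $c_*\in(0,1]$, then $\kappa^2\le CN/(n\log N)$, and (8) is the required bound.

*Step Two: freezing the attention weights.* Suppose $\Theta<c_*$. Then $n\ge d$, and (2) with $s=n$ gives $Z_0\le C/\sqrt d$. By (8), $\Delta\le C/\sqrt d$. Let $q_j^i(l)\propto e^{\beta\langle A_jy^i,y^l\rangle}$ be the attention weights computed from the input. As $\beta\Delta\le C$,
$$|p_j^i(l)-q_j^i(l)|\le C\beta\Delta_{r_j}q_j^i(l)\le Cq^i_j(l).\tag{9}$$
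The argument for (7), without its last term, gives $I(q^i)\le C$.

By Lemma 2 and Cauchy–Schwarz, any score sequences and any numbers $\delta_j\ge0$ satisfy
$$\frac{\sqrt d}n\sum_{j,l}\delta_jq_j^i(l)|h_{jl}|\le C\Big(\frac1n\sum_j\delta_j^2\Big)^{1/2}+C\sqrt\Theta\max_j\delta_j,\tag{10}$$
$$\frac1n\sum_{j,l}q_j^i(l)h_{jl}^2\le C\Big(\frac1d+\frac Nn\Big).\tag{11}$$
In both bounds the first term comes from $h''$ and the second from $h'$. For (10) we also used $(nN)^{-1}\sum_{j,l}|h'_{jl}|\le C/\sqrt n$.

Let $Z$ be as in Lemma 7 below. Then (9) and (10) give
$$\Delta_r\le CZ+C\Big(\frac1L\sum_{r'<r}\Delta_{r'}^2\Big)^{1/2}+C\sqrt\Theta\,\Delta_r.$$
These constants do not depend on $c_*$, so we choose $c_*$ to absorb the last term. Squaring and applying Grönwall's lemma gives $\Delta\le CZ$. When $\Theta\le1$ we have $\beta N/(n\log N)\le C\Phi$. The next lemma therefore completes the proof of Theorem 3.

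### D.3 A maximal inequality for frozen tokens

**Lemma 7.** *Let $n\ge d$ and $\beta\le C\sqrt d$. For $x,y^1,\dots,y^N$ in the unit ball, put $q_j(l)\propto e^{\beta\langle A_jx,y^l\rangle}$, and let*
$$Z=\max_{m\le n}\sup_{x,\mathbf y}\Big\|\frac1n\sum_{j\le m}U_j\sum_lq_j(l)y^l\Big\|.$$
*Then $\|Z\|_{L^2}\le C\big(n^{-1/2}+\beta N/(n\log N)\big)$.*

**Proof.** The supremum is a bounded submartingale in $m$. By Doob's inequality it suffices to treat $m=n$, and we may then restrict to $\mathcal G$.

*Step One: biased maxima.* Take independent standard exponential variables $E_1,\dots,E_N$, shared by all heads. The maximiser of $\beta\langle A_jx,y^l\rangle-\log E_l$ has law $q_j$. Relabel the tokens so that $E_1<\dots<E_N$, and put $t_l=\log(E_l/E_1)$. Let $\sigma_l(j)$ be the least maximiser of $\beta\langle A_jx,y^i\rangle-t_i$ over $i\le l$. By Jensen's and Minkowski's inequalities, it suffices to bound the $L^2$ norm on $\mathcal G$ of
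$$Y=\sup_{\|v\|\le 1,\,x,\,\mathbf y}\sum_j\langle v,U_jy^{\sigma_N(j)}\rangle$$
for fixed $(t_l)$, and then to average over $(t_l)$.

Let $l_0\ge1$ be the largest $l$ with $t_l\le\frac12\log l$. The ordered variables have the representation $E_l=\sum_{i\le l}\zeta_i/(N-i+1)$ with independent standard exponentials $\zeta_i$. Thus $E_1/E_l\le\zeta_1/\sum_{i\le l}\zeta_i$, and
$$\mathbb P(t_l\le\tfrac12\log l)\le(1-l^{-1/2})^{l-1}.$$
In particular $\mathbb El_0^3\le C$.

Put $S_l=\{j:\sigma_l(j)=l\}$ and $s_l=|S_l|$. If $l>l_0$ and $j\in S_l$, then $\beta\langle A_jx,y^l-y^1\rangle\ge\frac12\log l$. When $s_l>0$, (2) gives $\log^2l\le C(\beta^2/s_l+\log(en/s_l))$. Hence, for some constant $c_3>0$,
$$s_l\le C\beta^2/\log^2l+en\,e^{-2c_3\log^2l}.$$
Set $\Lambda=\log(en/d)$ and $M=\min\{N,\max\{l_0,\lfloor e^{\sqrt{\Lambda/c_3}}\rfloor\}\}$. Comparing $\Lambda$ with $c_3\log^2l$, we obtain
$$s_l\le Cn\,e^{-c_3\log^2l}\qquad(l_0<l\le M),\tag{12}$$
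$$s_l\le C\beta^2/\log^2l+d\,e^{-c_3\log^2l}\le Cd/\Lambda\qquad(l>M).\tag{13}$$

*Step Two: tokens after $M$.* Since $(s/d)\log(d/s)\le1$, inequality (2) implies
$$\sum_{j\in S}|h_j|\le C\big(\sqrt s+s\sqrt{\Lambda/d}\big)\qquad(|S|\le s).\tag{14}$$
Replacing $\sigma_N$ by $\sigma_M$ in $Y$ affects at most $\bar s=\sum_{l>M}s_l$ heads. Group these heads first by $\sigma_N(j)$ and then by $\sigma_M(j)$. By (14), the change is at most
$$C\Big(\sum_{l>M}\sqrt{s_l}+\sqrt{M\bar s}+\bar s\sqrt{\Lambda/d}\Big).$$
By (13), the third term is at most a constant times the first, and
$$\sum_{l>M}\sqrt{s_l}\le C\Big(\frac{\beta N}{\log N}+\sqrt d\Big),\qquad \bar s\le C\Big(\frac{\beta^2N}{\log^2N}+d\Big).$$
Also $M\le N$ and $Md\le(l_0+Ce^\Lambda)d\le Cl_0n$. The change is therefore at most $C(\beta N/\log N+\sqrt{l_0n})$.

*Step Three: the first $M$ tokens.* Let $S_{l,l'}=\{j\in S_l:\sigma_{l-1}(j)=l'\}$. Telescoping gives
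$$\sum_j\langle v,U_jy^{\sigma_M(j)}\rangle=\sum_j\langle v,U_jy^1\rangle+\sum_{l'<l\le M}\ \sum_{j\in S_{l,l'}}\langle v,U_j(y^l-y^{l'})\rangle.$$
The first sum is at most $nZ_0$.

Condition on the $A_j$. Membership of $S_{l,l'}$ is described by at most $l$ polynomial inequalities of bounded degree, with parameters $(x,y^1,\dots,y^l)$. These sets thus form a class of VC dimension at most $Cl^2d$. Restrict the class to sets of size at most $s\le n$.

The process $\sum_{j\in S}\langle v,U_jv'\rangle$, indexed by $\mathbf 1_S\otimes v\otimes v'$, has subgaussian increments with constant $C/\sqrt d$. Its index set has radius at most $\sqrt s$ and covering numbers at most $(C\sqrt n/t)^{Cl^2d}$. By Dudley's inequality, its supremum has $L^2$ norm at most
$$Cl\int_0^{2\sqrt s}\sqrt{\log(C\sqrt n/t)}\,dt\le Cl\,(ns)^{1/4}.$$
Use $s=n$ for $l\le l_0$ and the bound (12) otherwise. Summing over $l'<l\le M$ gives $Cl_0^3\sqrt n$. Altogether,
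$$\|Y\mathbf 1_{\mathcal G}\|_{L^2}\le C(l_0^3\sqrt n+\beta N/\log N).$$
Average over $(t_l)$ and divide by $n$. ∎

## Appendix E. Proof of Theorem 4

By decreasing $c$ in the hypothesis $2\le N\le e^{c\sqrt d}$, we may assume that $d$, and hence $N$, is large, and that $\log N\le\sqrt d$.

### E.1 The lower bound

*Step One: prescribing the hidden states.* For a small constant $c_4$, let
$$m_0=\min\{\lfloor c_4d/\log^2N\rfloor,\ \lceil n/\sqrt d\rceil\}\ge1.$$
If $H\ge m_0$, put $m=m_0$. Otherwise let $m$ be $m_0$ rounded down to a multiple of $H$. Then
$$N\sqrt{dm}/n\ge c\min\{1,\Theta\}.\tag{15}$$
This is immediate if the first entry attains the minimum in $m_0$. If the second does, then $n\le m_0\sqrt d\le N\sqrt d$.

We use the last $m$ heads, renumbered $1,\dots,m$. Let $r_*$ be the first layer containing one of them. Between layer $r_*$ and the layer of any of these heads, tokens move by at most $C(m-1)/n\le C/\sqrt d$.

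Let $F$ be the map computed by the first $r_*$ layers. If it moves a token of some input by more than $1/2$, then $\mathcal E^X>1/2$. Otherwise, let $\mathbf y_*$ be any configuration with all tokens of norm at most $1/2$. The continuous map $\mathbf y\mapsto\mathbf y_*+\mathbf y-F(\mathbf y)$ sends the set of inputs into itself. By Brouwer's theorem, $F(\mathbf y)=\mathbf y_*$ for some input. We may therefore prescribe the states at layer $r_*$.

*Step Two: the configuration.* Fix $x$ with $\|x\|=1/2$. Put $z_j=A_jx$ and $w_j=U_j^Tu$, and let $P_j$ be the orthogonal projection onto the span of $z_j$. Define
$$\tilde y=\frac1{\sqrt m}\sum_{j\le m}z_j,\qquad\mu=\frac1{4\max\{1,\|\tilde y\|\}},\qquad y^0=\mu\tilde y,\qquad y^j=P_jy^0+\frac{w_j-P_jw_j}{4R^2}.$$
We prescribe the states $y^0,\dots,y^m$ together with $N-m-1\ge N/2$ copies of $x$. Note that $\langle z_j,y^j\rangle=\langle z_j,y^0\rangle$.

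Let $\epsilon=\sqrt{\log N/d}$, so that $\epsilon\sqrt m\le\sqrt{c_4}$. With probability at least $c$, the following all hold.

1. We have $\mu\ge c$, and at least $cm$ heads are *good*, meaning that $\|z_j\|,\|w_j\|\ge c$.
2. For every $j$,
$$\langle z_j,y^0\rangle=\mu\|z_j\|^2/\sqrt m+O(\epsilon),\qquad\langle w_j,y^j\rangle=\|w_j\|^2/(4R^2)+O(\epsilon).$$
The products of $z_j$ with tokens other than $y^0,y^j$, and of $w_j$ with tokens other than $y^j$, are $O(\epsilon)$.
3. For all $v,v'$ in the unit ball, $\sum_{j\le m}|\langle v,A_jv'\rangle|\le C\sqrt m$.

Property 1 has probability bounded below by (5), the boundedness of $z_j,w_j$, and $\mathbb E\|\tilde y\|^2\le C$. For property 2, each $z_j$ or $w_j$ has inner product $O(\epsilon)$ with any independent unit vector, except with probability $N^{-3}$. Apply this to the directions of $x$ and of the other vectors $z_l,w_l$. Apply it also to $\tilde y-z_j/\sqrt m$ for $z_j$, and to $\tilde y$ for $w_j$. On property 1, this gives property 2 outside an event of probability $C/N$. Property 3 fails with probability at most $e^{-d}$, by Lemma 1 applied to these $m\le d$ heads.

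*Step Three: the adjoint of token $0$.* Suppose that $\|a_r^i-u\|\le\delta$ for all $i$ and all $r>r_*$, where $\delta$ is a small constant. Let $i$ be a copy of $x$. In a good head $j$, the logits of tokens $0$ and $j$ differ by $O(1)$ and are at least $c\beta/\sqrt m$. All other logits are $O(\sqrt{\log N})$. For small $c_4$ we thus have $p^i_j(0),p_j^i(j)\ge c$, with $c$ independent of $c_4$.

In each of the $m$ heads,
$$b_j^i(0)=-p_j^i(j)\frac{\|w_j\|^2}{4R^2}+O(\delta+\epsilon),\qquad\langle y^0,A_jx^i_{r_j}\rangle=\frac{\mu\|z_j\|^2}{\sqrt m}+O(\epsilon).$$
In (3), the key terms from the copies of $x$ therefore contribute at least
$$\frac{N\beta}{2n}\big(c\sqrt m-C\delta\sqrt m-Cm\epsilon\big)\ge\frac{cN\sqrt{dm}}n\tag{16}$$
to $-\langle y^0,a_{r_*}^0-u\rangle$.

The remaining terms of these heads are smaller. The value terms total at most $CNm/n$, and the query terms at most $C\beta m/n$. By property 3, the key terms from the other $m+1$ tokens total at most $C\beta m^{3/2}/n$. Since $m\le c_4d\le c_4N$, their sum is at most half of (16) for small $c_4$.

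If $H<m_0$, the layers from $r_*$ onwards contain no other heads, so $\mathcal E^a\ge\min\{\delta,cN\sqrt{dm}/n\}$. If $H\ge m_0$, then $r_*=L-1$ and our supposition holds automatically. The other heads of that layer contribute terms linear in their own $U_j$. These have mean zero given the earlier layers and our $m$ heads, so the same bound holds in conditional expectation. With (15), both cases give $\mathbb E(\mathcal E^X+\mathcal E^a)\ge c\min\{1,\Theta\}$. ∎

### E.2 The upper bound

Let $\Theta$ be small and put $\omega=\Theta+d^{-1/2}$. From $d\le N$ and $\log N\le\sqrt d$, we get $N\le n$ and
$$\sqrt{d/n}+\sqrt{N/n}+N\sqrt d/n\le C\omega.\tag{17}$$
By (3), $\sum_l\|a_r^l\|\le(1+C\beta/L)\sum_l\|a_{r+1}^l\|$. Hence $\mathcal E^a\le1+ne^{C\sqrt d}$ always, and the complement of $\mathcal G$ contributes at most $C/n$ to $\mathbb E(\mathcal E^a)^2$. On $\mathcal G$, Appendix D.2 gives $\Delta\le C/\sqrt d$ and (9)–(11).

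Let $\Delta^a_r=\max_{r'\ge r}\max_i\|a_{r'}^i-u\|$. Fix $r$, a token $l$ and a unit vector $v$. We bound $\langle v,a_r^l-u\rangle$ by summing (3). Put $\delta_j=\Delta^a_{r_j+1}\mathbf 1_{r_j\ge r}$ and $\bar\delta=(n^{-1}\sum_j\delta_j^2)^{1/2}$. For heads with $r_j\ge r$, and any tokens $i,i'$, we have $|b_j^i(i')|\le C(g_j^i(i')+\delta_j)$, where
$$g_j^i(i')=|\langle u,U_jy^{i'}\rangle|+\sum_{l'}q_j^i(l')|\langle u,U_jy^{l'}\rangle|+d^{-1/2}.$$

*Query terms.* These total at most
$$\frac Cn\sum_{j,i}q_j^l(i)\big(g_j^l(i)+\delta_j\big)\big(1+\sqrt d\,|\langle A_jv,y^i\rangle|\big).$$
By Cauchy–Schwarz, Jensen's inequality and (11), the part involving $g$ is at most $C\sqrt d(1/d+N/n)\le C\omega$. By (10), the rest is at most $C\bar\delta+C\sqrt\Theta\,\Delta_r^a$.

*Key and value terms.* These total at most the maximum over $i$ of
$$\frac{CN}n\sum_jq_j^i(l)f_j(g_j+\delta_j),\tag{18}$$
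where $f_j=1+\sqrt d\,|\langle v,A_jy^i\rangle|$ and $g_j=g_j^i(l)+|\langle u,U_jv\rangle|$. We have $g_j\le C$. By (2), (11) and (17), also $n^{-1}\sum_jg_j^2\le C\omega^2$.

Let $\bar y$ be the mean token. Jensen's inequality gives $q_j^i(l)\le N^{-1}e^{\beta\langle A_jy^i,y^l-\bar y\rangle}$. By (2), the $s$-th largest of these exponents is at most $C(\sqrt{d/s}+\sqrt{\log(en/s)})$. Choose $s_1\asymp d/\log^2N$ so that the first summand is at most $\frac14\log N$ for $s>s_1$. The $s$-th largest of the weights $q_j^i(l)$ is then at most
$$\mathbf 1_{s\le s_1}+N^{-1/2}\mathbf 1_{s\le d}+CN^{-1}(n/s)^{1/8}.$$
Accordingly write $q_j^i(l)\le q_j'+\chi_j/N$, where $q'$ collects the first two terms and $n^{-1}\sum_j\chi_j^4\le C$.

By (14), the sum of $f_j$ over any $s$ heads is at most $C(\sqrt{ds}+s\sqrt\Lambda)$. Hence
$$\frac Nn\sum_jq_j'f_j\le C\Theta\Big(1+\frac{\sqrt\Lambda}{\log N}\Big)\le C\omega.$$
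For the last step, use $\Lambda\le\log(N/\Theta)$. If $\Theta\ge1/N$, then $\Lambda\le2\log N$. Otherwise $\Theta\sqrt\Lambda\le C\sqrt\Theta\le Cd^{-1/2}$.

By Lemma 1, $f\le f'+f''$ with $\|f'\|\le C\sqrt d$ and $n^{-1}\sum_j(f_j'')^4\le C$. Hölder's inequality gives
$$\frac1n\sum_j\chi_jf_j'\le C\sqrt{d/n}\le C\omega,\qquad\frac1n\sum_j\chi_jf_j''(g_j+\delta_j)\le C(\omega+\bar\delta).$$
So (18) is at most $C\omega(1+\Delta_r^a)+C\bar\delta$.

Combining the three kinds of term,
$$\Delta_r^a\le C\omega+C(\omega+\sqrt\Theta)\Delta_r^a+C\Big(\frac1L\sum_{r'>r}(\Delta^a_{r'})^2\Big)^{1/2}.$$
As $\Theta$ is small and $d$ is large, the middle term can be absorbed. Squaring and applying Grönwall's lemma backwards from $\Delta_L^a=0$ gives $\mathcal E^a\le C\omega$ on $\mathcal G$. ∎
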